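# Bi-Lipschitz Geometric Scattering Transforms for Almost All Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric scattering transforms are permutation invariant and stable, but these properties do not prevent very different graphs from receiving the same coefficients. We construct a scattering transform, computable in polynomial time, whose Euclidean distances reproduce the square root of the graph edit distance up to a factor $O(\sqrt{\log n})$. The upper bound holds for all pairs of graphs on $n$ vertices. The lower bound holds whenever one graph is a typical sample from a dense Erdős–Rényi or stochastic block model, the other being arbitrary. With distortion $O(\log n\,(\log\log n)^2)$ and quasi-polynomial time, the same holds for any graph whose adjacencies have been flipped with small constant probability. We also show that no representation, whatever its architecture, dimension or cost, has distortion $o(\sqrt{\log n/\log\log n})$ on half of all graphs. The Euclidean distortion of almost all unlabeled graphs is therefore $(\log n)^{1/2+o(1)}$.

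## 1. Introduction

The scattering transform of Mallat [16] is a cascade of wavelet filters and pointwise nonlinearities that serves as a tractable model of convolutional networks. Versions for graphs were introduced in [10, 11, 25]. Perlmutter, Tong, Gao, Wolf and Hirn [19] unified several of them and added an isometric family of diffusion wavelets.

In [19, Section 4], those authors ask three things of a representation used to classify graphs. It should not depend on the labeling, it should change little when the graph changes little, and it should keep dissimilar graphs apart. Their theorems address the first two requirements, which a constant map also meets. Taken together, the three requirements ask for a bi-Lipschitz embedding of unlabeled graphs into Euclidean space.

In this paper, we determine how well this can be done for almost all graphs, up to a factor $\sqrt{\log\log n}$. Our network keeps the isometric wavelets of [19] and the cascade over paths. The modulus, which is a diagonal gate read from the signal, is replaced by diagonal gates read from the neighborhoods of a few anchor vertices. Because the wavelets are isometric, the sensitivity of the cascade grows only like the square root of its depth. On a random graph, meanwhile, the features of different vertices become orthogonal exponentially fast. Depth $O(\log n)$ thus produces a stable orthonormal frame indexed by the vertices, in which the graph can be recorded without choosing a labeling.

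### 1.1. Preliminaries

All graphs are simple, with vertex set $V=\{1,\dots,n\}$ and $n$ large. Objects attached to a second graph $\widetilde G$ carry a tilde. We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the operator, Frobenius and Euclidean norms, and $[B,M]=BM-MB$. With $A$ the adjacency matrix and $\Pi$ ranging over permutation matrices, let

$$\operatorname{dist}(G,\widetilde G)=\min_\Pi\frac1n\|A-\Pi\widetilde A\Pi^T\|_F .$$

Then $\frac{n^2}{2}\operatorname{dist}^2$ is the *edit distance*, the least number of edge insertions and deletions that make the graphs isomorphic.

Let $T=\frac12(I+D^{-1/2}AD^{-1/2})$, where $D$ is the degree matrix and $D^{-1/2}$ is zero at isolated vertices. We rescale the diffusion distance of [10, 19] as

$$\operatorname{dist}_{\rm diff}(G,\widetilde G)=\sqrt n\,\min_\Pi\|T-\Pi\widetilde T\Pi^T\| .$$

**Lemma 1.1.** *We have $\operatorname{dist}\le2\operatorname{dist}_{\rm diff}$. If all degrees in $G$ and $\widetilde G$ are at least $n/4$, then $\|T-\widetilde T\|\le C\|A-\widetilde A\|/n$.*

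*Proof.* Wherever $A$ and $\widetilde A$ differ, $T$ and $\widetilde T$ differ by at least $1/(2n)$. Hence $\|A-\widetilde A\|_F/n\le2\|T-\widetilde T\|_F\le2\sqrt n\|T-\widetilde T\|$.

For the second claim, write $D^{-1/2}-\widetilde D^{-1/2}=\operatorname{diag}(b)$. Then $|b|\le Cn^{-3/2}|(A-\widetilde A)\mathbf 1|\le C\|A-\widetilde A\|/n$ and $\|\operatorname{diag}(b)\widetilde A\|\le\sqrt n\,|b|$. Now replace the three factors of $D^{-1/2}AD^{-1/2}$ one at a time, starting with $A$. ∎

Stability in $\operatorname{dist}$ is thus stronger than stability in the diffusion distance.

Fix $p\in(0,1/2]$. For a symmetric matrix $\Lambda$ with entries in $[p,1-p]$, the random graph $G(n,\Lambda)$ contains each edge $uv$ independently with probability $\Lambda_{uv}$. This covers an arbitrary graph whose adjacencies are flipped with probability $p$.

We call $\Lambda$ a *block model* if $V$ splits into communities of size at least $\log^2n$ such that $\Lambda_{uv}$ depends only on the communities of $u$ and $v$. The uniformly random graph $G(n,1/2)$ is a special case.

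"With high probability" means with probability $1-o(1)$, uniformly in $\Lambda$. Constants $c,C>0$ depend only on $p$ and on the fixed number $J$ of wavelet scales.

### 1.2. Previous work on stable and discriminative graph representations

The papers [10, 19, 25] prove upper stability bounds for graph scattering, and [9] discusses the tension between stability and discriminability. Almost all graphs can be labeled canonically [2], as can randomly perturbed graphs [1], but these results give no control of distances.

Quotients of Euclidean space by finite groups of isometries admit bi-Lipschitz embeddings [5, 8]. For graphs, the general distortion bounds are very large, and the max filters of [5] are quadratic assignment problems. The network of [22] is bi-Lipschitz for Weisfeiler–Leman pseudometrics, which vanish on some nonisomorphic pairs. For $\operatorname{dist}$, sending isomorphism classes to orthonormal vectors gives distortion $O(n)$. We know of no earlier bound below a power of $n$, even for almost all graphs.

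A related literature compares two given graphs. Worst-case versions are studied in [6, 18]. For random graphs, [17] matches vertices by signatures under random noise, and [15] matches Gaussian matrices despite adversarial corruption of a principal minor of size $o(n/\log^{20}n)$. These works do not embed the edit distance.

We borrow several ideas. The square-root dependence on depth is Ball's Markov type argument [3]. Our rigidity condition is a form of quantum expansion [12], and we verify it with a moment comparison used by Pisier [20, Section 16]. Anchor tuples are standard in subgraph networks [21]. The use of Fourier analysis to show that quotients of the cube embed poorly follows Khot and Naor [13].

### 1.3. Organization, contributions, and summary of main results

- **Section 2:** Proposition 2.1 collects the properties of the wavelets.
- **Section 3:** We define the transform and a deterministic rigidity condition. Theorem 3.2 shows that rigid graphs have orthonormal vertex features, and Theorem 3.3 shows that random graphs are rigid.
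- **Section 4:** Theorems 4.1 and 4.2 give upper and lower Lipschitz bounds. They combine into our main result, Theorem 4.3.
- **Section 5:** Theorem 5.1 and Corollary 5.2 show that no representation does much better. Proposition 5.3 shows that message passing does much worse.

Longer proofs are in the appendices.

## 2. The Graph Wavelet Transform

Fix $J\ge0$. The wavelets $\mathcal W^{(1)}_J$ of [19] are built from the functions

$$q_0(t)=\sqrt{1-t},\qquad q_j(t)=\sqrt{t^{2^{j-1}}-t^{2^j}}\quad(1\le j\le J),\qquad q_{J+1}(t)=\sqrt{t^{2^J}},$$

whose squares sum to one. We apply them at the scale of the bulk spectrum of a dense graph. For a bandwidth $\tau\ge1$, set

$$X=\frac A{\sqrt n},\qquad g(x)=\frac12+\frac1{2\pi}\arctan\frac x\tau,\qquad \Psi_j=q_j(g(X)).$$

For two graphs, define an operator on $n\times n$ matrices by $\mathcal W(M)=\sum_j\Psi_jM\widetilde\Psi_j$. Matrices always carry the Frobenius inner product.

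**Proposition 2.1.** *The operator $\mathcal W$ is self-adjoint with spectrum in $[0,1]$, and*

$$\langle M,(1-\mathcal W)M\rangle=\frac12\sum_j\|\Psi_jM-M\widetilde\Psi_j\|_F^2,\tag{2.1}$$

$$\sum_j\|\Psi_j-\widetilde\Psi_j\|_F^2\le \frac Cn\|A-\widetilde A\|_F^2.\tag{2.2}$$

*Moreover, for every orthogonal projection $E$,*

$$\sum_j\|[\Psi_j,M]\|_F^2\ge\frac{c}{\tau^2}\Big(1+\frac{\|XE\|^2}{\tau^2}\Big)^{-2}\|E[X,M]E\|_F^2 .\tag{2.3}$$

*Proof.* The vector $w(x)=(q_j(g(x)))_j$ has unit length and nonnegative entries. Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $X$. The matrices $v_i\tilde v_l^T$ form an orthonormal eigenbasis of $\mathcal W$, with eigenvalues

$$\langle w(\lambda_i),w(\tilde\lambda_l)\rangle=1-\tfrac12|w(\lambda_i)-w(\tilde\lambda_l)|^2\in[0,1].$$

Also,

$$\sum_j\|\Psi_jM-M\widetilde\Psi_j\|_F^2=\sum_{i,l}|w(\lambda_i)-w(\tilde\lambda_l)|^2\langle v_i,M\tilde v_l\rangle^2 .$$

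This proves (2.1). Since $g$ takes values in $[1/4,3/4]$, the function $w$ is $C$-Lipschitz, and taking $M=I$ gives (2.2).

Finally, $|q_0'|\ge1/2$ and $|\arctan a-\arctan b|\ge|a-b|/\sqrt{(1+a^2)(1+b^2)}$. The left side of (2.3) is therefore at least $c\tau^{-2}\|R[X,M]R\|_F^2$, where $R=(I+X^2/\tau^2)^{-1/2}$. We conclude using $\|R^{-1}E\|^2\le1+\|XE\|^2/\tau^2$. ∎

## 3. The Gated Scattering Transform

### 3.1. Definitions

Fix integers $k,m\ge1$. An *anchor* is an ordered tuple $s=(s_1,\dots,s_k)$ of distinct vertices, and $\mathcal A$ is the set of anchors. An anchor gives each vertex $u$ the label $(A_{us_1},\dots,A_{us_k})\in\{0,1\}^k$. The *gate* $P^s_a$ is the coordinate projection onto the vertices with label $a$.

For a path $\mathbf p=(a_0,j_1,a_1,\dots,j_m,a_m)$ of alternating labels and scales, let

$$U^s[\mathbf p]=P^s_{a_m}\Psi_{j_m}\cdots P^s_{a_1}\Psi_{j_1}P^s_{a_0}.$$

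We collect the responses to all Dirac inputs in one matrix $\mathbf U$. Its $N=|\mathcal A|n^2$ rows are indexed by triples $(s,u,v)$, its columns by paths, and its entries are $\sqrt n\,U^s[\mathbf p]_{uv}$.

Let $O$ be obtained from $\mathbf U$ by replacing each singular value $\sigma$ with $\min(2\sigma,1)$. Equivalently, $O$ is the Frobenius-nearest point to $2\mathbf U$ in the convex set of contractions. Denote its rows by $O(s,u,v)$.

The *vertex-level transform* is the matrix $Y$ with rows

$$Y(u)=\sqrt{n/N}\,\sum_{s,v}O(s,u,v)^{\otimes2}.$$

The vectors $O(s,u,v)^{\otimes 2}$ are distinct rows of $O\otimes O$, and the pooling matrix has orthonormal rows. Hence $\|Y\|\le1$.

The *graph-level transform* is $\overline S(G)=(\overline S_2(Y),\overline S_3(Y),\overline S_4(A,Y))$, where

$$\overline S_r(Y)=\frac1{\sqrt n}\sum_uY(u)^{\otimes r}\quad(r=2,3),\qquad \overline S_4(A,Y)=\frac1n\sum_{u,v}A_{uv}\big(Y(u)\otimes Y(v)\big)^{\otimes2}.$$

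Relabeling $G$ permutes the rows of $\mathbf U$, $O$ and $Y$ accordingly. Thus $Y$ is permutation equivariant and $\overline S$ is permutation invariant.

For an anchor $s$ in $G$ and an anchor $t$ in $\widetilde G$, define

$$\mathcal P_{st}(M)=\sum_aP^s_aM\widetilde P^t_a,\qquad \mathcal E_{st}=\mathcal P_{st}\mathcal W\mathcal P_{st}.$$

The first operator is an orthogonal projection, so the second is self-adjoint with spectrum in $[0,1]$. Summing over one index at a time gives

$$\sum_{\mathbf p}U^s[\mathbf p]\,M\,\widetilde U^t[\mathbf p]^T=\mathcal E_{st}^m(M).\tag{3.1}$$

When $\widetilde G=G$ we have $\mathcal E_{ss}(I)=I$. The cascade therefore conserves energy: $\sum_{\mathbf p}\|U^s[\mathbf p]\|_F^2=n$.

### 3.2. Rigidity and orthogonality

In this subsection $\widetilde G=G$.

**Definition 3.1.** A matrix $M$ is *admissible* if there are anchors $s,t$ with $\mathcal P_{st}(M)=M$ and either $s\ne t$ or $\operatorname{tr}M=0$. For $\gamma>0$, the graph $G$ is *$\gamma$-rigid* if every admissible $M$ satisfies

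$$\frac12\sum_j\|[\Psi_j,M]\|_F^2\ge\gamma\|M\|_F^2 .$$

The matrix of a nontrivial automorphism is admissible and commutes with the wavelets, so rigidity is a quantitative form of asymmetry. For fixed $k$, it can be checked by polynomially many eigenvalue computations.

**Theorem 3.2 (Orthogonality).** *If $G$ is $\gamma$-rigid and $m\ge(k+4)\gamma^{-1}\log n$, then the rows of $Y$ are orthonormal.*

*Proof.* By (2.1), $\|\mathcal E_{st}\|\le1-\gamma$ for $s\ne t$. The operator $\mathcal E_{ss}$ fixes $I$ and has norm at most $1-\gamma$ on traceless matrices. By (3.1), the inner product of rows $(s,u,v)$ and $(t,u',v')$ of $\mathbf U$ is

$$n\,\mathcal E^m_{st}(e_ve_{v'}^T)_{uu'},$$

which is within $ne^{-\gamma m}$ of $\delta_{st}\delta_{uu'}\delta_{vv'}$. Since $N\le n^{k+2}$, we get $\|\mathbf U\mathbf U^T-I\|\le1/n$. Hence $O$ has orthonormal rows, and so does $Y$. ∎

**Theorem 3.3 (Random Graphs Are Rigid).** *There are constants $k_0$ and $c_0>0$ such that $G(n,\Lambda)$ is $c_0\tau^{-2}$-rigid with high probability in each of the following cases:*

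*(a) $\Lambda$ is a block model, $\tau=1$ and $k=k_0$;*

*(b) $\Lambda$ is arbitrary, $\tau=\sqrt{\log n}\,\log\log n$ and $k=\lceil4p^{-1}\log\log n\rceil$.*

The proof is in Appendix C.

## 4. Stability to Graph Perturbations

The first theorem needs no assumption on either graph. The second needs an assumption on only one of them. They are proved in Appendices A and B.

**Theorem 4.1 (Stability).** *For all graphs $G$ and $\widetilde G$,*

$$\frac{\|Y-\widetilde Y\|_F}{\sqrt n}\le C\sqrt{mk}\,\frac{\|A-\widetilde A\|_F}{n}\qquad\text{and}\qquad|\overline S(G)-\overline S(\widetilde G)|\le C\sqrt{mk}\,\operatorname{dist}(G,\widetilde G).$$

**Theorem 4.2 (Inverse Stability).** *Suppose that $Y$ has orthonormal rows. Let $\widetilde G$ be any graph, and let $\Pi$ minimize $\|Y-\Pi\widetilde Y\|_F$. Then*

$$\operatorname{dist}(G,\widetilde G)\le\frac1n\|A-\Pi\widetilde A\Pi^T\|_F\le29\,|\overline S(G)-\overline S(\widetilde G)| .$$

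**Theorem 4.3 (Bi-Lipschitz Embedding).** *In each of the cases below, there are an invariant map $\Phi$ into Euclidean space and an isomorphism-closed family $\mathcal G$ of graphs, neither depending on $\Lambda$, such that*

$$|\Phi(G)-\Phi(\widetilde G)|\le L\operatorname{dist}(G,\widetilde G)\qquad\text{for all }G,\widetilde G,$$

$$|\Phi(G)-\Phi(\widetilde G)|\ge\operatorname{dist}(G,\widetilde G)\qquad\text{for all }G\in\mathcal G\text{ and all }\widetilde G .$$

*(a) We may take $L=C\sqrt{\log n}$ and $\Phi$ computable in polynomial time, with $G(n,\Lambda)\in\mathcal G$ with high probability for every block model $\Lambda$. In particular, $\mathcal G$ contains almost all graphs.*

*(b) We may take $L=C\log n\,(\log\log n)^2$ and $\Phi$ computable in quasi-polynomial time, with $G(n,\Lambda)\in\mathcal G$ with high probability for every $\Lambda$.*

*Proof.* Take $\tau$ and $k$ from Theorem 3.3, and set $\gamma=c_0\tau^{-2}$ and $m=\lceil(k+4)\gamma^{-1}\log n\rceil$. Let $\Phi=29\overline S$, and let $\mathcal G$ consist of the $\gamma$-rigid graphs. Theorems 3.2, 4.1 and 4.2 give both inequalities with $L=C\tau k\sqrt{\log n}$.

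The matrix $\mathbf U$ has at most $n^{k+2}$ rows and $2^{k(m+1)}(J+2)^m$ columns. Every step can be carried out to inverse-polynomial accuracy in time polynomial in its size. ∎

**Remark 4.4 (Alignment and dimension).** In case (a), one linear assignment aligns $G\in\mathcal G$ with any other graph, using at most $C\log n$ times the optimal number of edits. Since there are fewer than $2^{n^2}$ graphs, the Johnson–Lindenstrauss lemma reduces the dimension of $\Phi$ to $O(n^2)$ at a constant cost in distortion.

**Remark 4.5 (Signals).** For a signal $x\in[-1,1]^n$, append the coefficient $n^{-1/2}\sum_ux(u)Y(u)^{\otimes2}$. By (A.1), the proofs treat it exactly as they treat $\overline S_4$. After a change of constants, Theorem 4.3 then holds for all such signals, with the distance

$$\min_\Pi\Big(\frac1n\|A-\Pi\widetilde A\Pi^T\|_F+\frac1{\sqrt n}|x-\Pi\tilde x|\Big).$$

## 5. Limits of Graph Neural Networks

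The next theorem applies to every representation that is stable in the diffusion distance. It is proved in Appendix D.

**Theorem 5.1 (Stability Limits Discrimination).** *Let $\Phi$ map graphs into a Hilbert space, with $|\Phi(G)-\Phi(\widetilde G)|\le L\operatorname{dist}_{\rm diff}(G,\widetilde G)$ for all $G,\widetilde G$. For independent $G,G'\sim G(n,1/2)$,*

$$\mathbb E|\Phi(G)-\Phi(G')|^2\le CL^2\,\frac{\log\log n}{\log n}.$$

**Corollary 5.2 (Near Optimality).** *Let $\mathcal G$ be an isomorphism-closed family containing at least half of all graphs on $V$. If a map $\Phi$ from $\mathcal G$ into a Hilbert space satisfies*

$$\operatorname{dist}(G,\widetilde G)\le|\Phi(G)-\Phi(\widetilde G)|\le L\operatorname{dist}(G,\widetilde G)\qquad(G,\widetilde G\in\mathcal G),$$

*then $L\ge c\sqrt{\log n/\log\log n}$.*

*Proof.* By Kirszbraun's theorem, $\Phi$ extends to all adjacency matrices with the same Lipschitz constant for $\|\cdot\|_F/n$. Averaging over relabelings makes the extension invariant without changing it on $\mathcal G$. By Lemma 1.1, Theorem 5.1 applies with constant $2L$.

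Hoeffding's inequality and a union bound over the $n!$ permutations give $\operatorname{dist}(G,G')\ge1/2$ with high probability. Both graphs lie in $\mathcal G$ with probability at least $1/4$. Thus $\mathbb E|\Phi(G)-\Phi(G')|^2\ge c$. ∎

Message passing networks without vertex identifiers take a single value on all regular graphs of a given degree. So does the non-windowed transform of [19], with weighting matrix $D^\alpha$ and with input and averaging vectors determined by the degrees. The next result shows why we had to leave this class.

**Proposition 5.3.** *Suppose that $\Phi$ is constant on the $r$-regular graphs for each $r$ and satisfies both inequalities of Theorem 4.3, with $\mathcal G$ containing at least half of all graphs. Then $L\ge c(n/\log n)^{1/4}$.*

*Proof.* With high probability, $G(n,1/2)$ contains $\lfloor d_{\min}/2\rfloor$ edge-disjoint Hamilton cycles, where $d_{\min}$ is its minimum degree [14]. It can therefore be made regular of degree $2\lfloor n/4-\sqrt{n\log n}\rfloor$ by deleting $O(n^{3/2}\sqrt{\log n})$ edges. Two independent samples thus have images within $CL(\log n/n)^{1/4}$ of each other, although their distance is at least $1/2$. ∎

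## 6. Future Work

A factor $\sqrt{\log\log n}$ separates Theorem 4.3(a) from Corollary 5.2, and we do not know which bound is sharp. The polynomial in the running time has large degree, so a practical version would need fewer anchors and paths. Our results also concern dense graphs. On sparse graphs, neighborhoods are too small to serve as gates, and gates built from wavelet coefficients of Dirac inputs are a natural substitute.

## Appendix A. The Proof of Theorem 4.1

**The cascade.** Use the same anchor $s$ in both graphs. Energy conservation, (3.1), and the inequality $1-\lambda^m\le m(1-\lambda)$ on $[0,1]$ give

$$\sum_{\mathbf p}\|U^s[\mathbf p]-\widetilde U^s[\mathbf p]\|_F^2=2\langle I,(1-\mathcal E_{ss}^m)I\rangle\le2m\langle I,(1-\mathcal E_{ss})I\rangle .$$

Let $Z=\mathcal P_{ss}(I)$. Then $b_s=\|I-Z\|_F^2$ counts the vertices whose labels differ in the two graphs. Since $0\preceq1-\mathcal W\preceq1$,

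$$\langle I,(1-\mathcal E_{ss})I\rangle=b_s+\langle Z,(1-\mathcal W)Z\rangle\le3b_s+2\langle I,(1-\mathcal W)I\rangle .$$

The last term is at most $C\|A-\widetilde A\|_F^2/n$ by (2.1) and (2.2). Also $b_s\le\sum_i|(A-\widetilde A)e_{s_i}|^2$, whose average over $s$ is $k\|A-\widetilde A\|_F^2/n$. Hence

$$\frac1N\|\mathbf U-\widetilde{\mathbf U}\|_F^2\le Cmk\,\frac{\|A-\widetilde A\|_F^2}{n^2}.$$

Projection onto a convex set is nonexpansive, so $\|O-\widetilde O\|_F\le2\|\mathbf U-\widetilde{\mathbf U}\|_F$.

**Pooling.** Let $F,\widetilde F$ be contractions with rows $F_i,\widetilde F_i$, and let $x,\tilde x$ have entries in $[-1,1]$. Writing $\sum_ix_iF_i^{\otimes2}=F^T\operatorname{diag}(x)F$ shows that

$$\Big|\sum_ix_iF_i^{\otimes2}-\sum_i\tilde x_i\widetilde F_i^{\otimes2}\Big|\le2\|F-\widetilde F\|_F+|x-\tilde x| .\tag{A.1}$$

Applying this for each $u$ gives $\|Y-\widetilde Y\|_F\le2\sqrt{n/N}\,\|O-\widetilde O\|_F$, which proves the first claim.

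For any contractions $Y,\widetilde Y$ with $n$ rows, we also have

$$|\overline S_r(Y)-\overline S_r(\widetilde Y)|\le\frac{r\|Y-\widetilde Y\|_F}{\sqrt n}\qquad(r=2,3),\tag{A.2}$$

$$|\overline S_4(A,Y)-\overline S_4(\widetilde A,\widetilde Y)|\le\frac{4\|Y-\widetilde Y\|_F}{\sqrt n}+\frac{\|A-\widetilde A\|_F}n .\tag{A.3}$$

The case $r=2$ is (A.1). For $r=3$, replace one tensor factor at a time. Each resulting term is controlled by $|\sum_uB_u\otimes F_u|\le\|B\|_F\|F\|$, because all rows of $Y$ and $\widetilde Y$ have length at most one. For (A.3), apply (A.1) to $F=Y\otimes Y$, noting that $\|F-\widetilde F\|_F\le2\sqrt n\|Y-\widetilde Y\|_F$.

Since $\overline S$ is invariant, minimizing over relabelings proves the second claim. ∎

## Appendix B. The Proof of Theorem 4.2

Let $\eta=|\overline S(G)-\overline S(\widetilde G)|$, and let $\sigma_1,\dots,\sigma_n\in[0,1]$ be the singular values of $\widetilde Y$. The Hoffman–Wielandt inequality gives

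$$\sum_i(1-\sigma_i)^2\le\sum_i(1-\sigma_i^2)^2\le\|Y^TY-\widetilde Y^T\widetilde Y\|_F^2\le n\eta^2 .$$

So there is a matrix $Z$ with orthonormal rows such that $\|Z-\widetilde Y\|_F\le\eta\sqrt n$.

By (A.2), the unit vectors $\overline S_3(Y)$ and $\overline S_3(Z)$ are within $4\eta$ of each other. With $M=YZ^T$, this means

$$\sum_{u,v}M_{uv}^2\cdot M_{uv}\ge n(1-8\eta^2).$$

Since $M$ is a contraction, the matrix $(M_{uv}^2)$ is doubly substochastic, and hence a convex combination of partial permutation matrices. Some partial matching therefore has total $M$-weight at least $n(1-8\eta^2)$. As $|M_{uv}|\le1$, it leaves at most $8n\eta^2$ rows unmatched. Any completion $\Pi_0$ thus has weight at least $n(1-16\eta^2)$, so $\|Y-\Pi_0Z\|_F^2\le32n\eta^2$.

It follows that the minimizer $\Pi$ satisfies $\|Y-\Pi\widetilde Y\|_F\le7\eta\sqrt n$. Relabel $\widetilde G$ so that $\Pi=I$. The vectors $(Y(u)\otimes Y(v))^{\otimes2}$ are orthonormal, so (A.3) yields

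$$\frac{\|A-\widetilde A\|_F}n=|\overline S_4(A,Y)-\overline S_4(\widetilde A,Y)|\le\eta+|\overline S_4(\widetilde A,\widetilde Y)-\overline S_4(\widetilde A,Y)|\le29\eta .\qquad∎$$

## Appendix C. The Proof of Theorem 3.3

For a pair $e=\{u,v\}$, let $\Delta_e=e_ue_v^T+e_ve_u^T$ and $\xi_e=A_{uv}-\Lambda_{uv}$. Put

$$X_0=\Lambda/\sqrt n,\qquad \Xi=n^{-1/2}\sum_e\xi_e\Delta_e,$$

so that $\|X-X_0-\Xi\|\le n^{-1/2}$. We identify $B\otimes B'$ with the operator $M\mapsto BMB'^T$.

Set $\theta=2(1-p)^k$. In case (a), $k\sqrt\theta$ is as small as we wish once $k_0$ is large, and the constants below do not depend on $k_0$. In case (b), $(\log n)^{-C}\le\theta\le2(\log n)^{-4}$.

We use the following standard results. The first three hold for any independent centered variables $\xi_e\in[-1,1]$.

- **(T1)** For fixed orthogonal projections $P,Q$ of rank at most $d$, we have $\|P\Xi Q\|\le C(\sqrt{d/n}+r)$ with probability at least $1-2e^{-nr^2}$. This is Hoeffding's inequality with a net argument [24, Section 4.4].
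- **(T2)** A convex $1$-Lipschitz function $f$ satisfies $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>r)\le Ce^{-cr^2}$ (Talagrand; see [24, Section 5.2]).
- **(T3)** If $\xi'$ is an independent copy of $\xi$ and the $h_{ef}$ lie in a normed space, then [7]
$$\mathbb P\Big(\Big\|\sum_{e\ne f}\xi_e\xi_fh_{ef}\Big\|\ge Cr\Big)\le C\,\mathbb P\Big(\Big\|\sum_{e\ne f}\xi_e\xi'_fh_{ef}\Big\|\ge r\Big).$$
- **(T4)** Let $Z_i$ be independent $d\times d$ matrices of norm at most $R$. If they are positive semidefinite with $\|\sum\mathbb EZ_i\|\le\mu$, then $\mathbb P(\|\sum Z_i\|\ge r)\le d\,2^{-r/R}$ for $r\ge6\mu$. If instead they are centered, and $\sum\mathbb EZ_iZ_i^T$ and $\sum\mathbb EZ_i^TZ_i$ have norm at most $\sigma^2$, this probability is at most $2d\exp(-r^2/(2\sigma^2+Rr))$ [23, Theorems 1.1 and 1.6].

### C.1. The labels

Call a labeling $V\to\{0,1\}^k$ *fine* if every class has at most $\theta n$ vertices.

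The vertices outside an anchor $s$ receive independent labels, and each label has probability at most $\theta/2$. If $s\ne t$, a vertex outside both anchors receives two different labels with probability at least $p$. By Hoeffding's inequality and a union bound, with high probability every anchor induces a fine labeling, and any two distinct anchors agree on at most $(1-p/2)n$ vertices.

If $\mathcal P_{st}(M)=M$, the diagonal of $M$ is supported on the vertices where $s$ and $t$ agree. Thus every admissible $M$ satisfies

$$(\operatorname{tr}M)^2\le(1-p/2)\,n\,\|M\|_F^2 .\tag{C.1}$$

### C.2. A uniform estimate

Let $\mathcal D=\Xi^2\otimes I+I\otimes\Xi^2-2\,\Xi\otimes\Xi$, so that $\langle M,\mathcal DM\rangle=\|[\Xi,M]\|_F^2$. The gates depend on $\Xi$, so we treat all fine labelings at once.

**Lemma C.1.** *With high probability, for every pair of fine labelings, with coordinate projections $(P_a)$ and $(Q_a)$ and with $\mathcal P=\sum_aP_a\otimes Q_a$,*

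$$\|\mathcal P(\mathcal D-\mathbb E\mathcal D)\mathcal P\|\le Ck\sqrt\theta .$$

*Proof.* There are at most $e^{Ck\theta n}$ vertex sets of size at most $\theta n$.

*The terms containing $\Xi^2$.* For a fixed unit vector $x$, the function $|\Xi x|$ is convex and $\sqrt{2/n}$-Lipschitz in $\xi$, with second moment at most one. By (T2), $|\Xi x|^2$ deviates from its mean by more than $r\le1$ with probability at most $Ce^{-cnr^2}$. Take a $1/4$-net of the unit vectors supported on each set of size at most $\theta n$. A union bound gives, with high probability,

$$\|P(\Xi^2-\mathbb E\Xi^2)P\|\le C\sqrt{k\theta}$$

for all coordinate projections $P$ of rank at most $\theta n$. Since $\mathcal P(B\otimes I)\mathcal P=\sum_aP_aBP_a\otimes Q_a$, this handles the first term of $\mathcal D$. The second is symmetric.

*Decoupling.* Let $\zeta_e\in[-1,1]$ be independent and centered. The operator $n^{-1}\sum_e\zeta_e\Delta_e\otimes\Delta_e$ acts on the diagonal of a matrix through $(\zeta_{uv}/n)$, and it transposes the off-diagonal entries with weights $\zeta_{uv}/n$. By (T1), its norm is $O(n^{-1/2})$ with high probability.

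Apply this with $\zeta_e=\xi_e^2-\mathbb E\xi_e^2$ and with $\zeta_e=\xi_e\xi_e'$, and use (T3) for the seminorm $\max_{\mathcal P}\|\mathcal P\cdot\mathcal P\|$. It then suffices to bound, with high probability and for all $\mathcal P$, the symmetric operator

$$\mathcal Z=\mathcal P(\Xi\otimes\Xi')\mathcal P=\sum_{a,b}P_a\Xi P_b\otimes Q_a\Xi'Q_b,$$

where $\Xi'$ is an independent copy of $\Xi$.

*Moments.* By (T1) and a union bound, with high probability every block $Q_a\Xi'Q_b$ of every fine labeling has norm at most $\kappa=C\sqrt{k\theta}$. Fix such a $\Xi'$.

The function $\operatorname{tr}\mathcal Z^{2r}$ is convex in $\xi$. Its expectation therefore does not decrease when the $\xi_e$ are replaced by independent uniform signs. Writing $\Xi_\pm$ for the resulting matrix, we get

$$\mathbb E\operatorname{tr}\mathcal Z^{2r}\le\sum_{a_1,\dots,a_{2r}}\mathbb E\operatorname{tr}\big(P_{a_1}\Xi_\pm\cdots P_{a_{2r}}\Xi_\pm\big)\;\operatorname{tr}\big(Q_{a_1}\Xi'\cdots Q_{a_{2r}}\Xi'\big).$$

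The first factor is nonnegative, because every monomial in independent signs has mean zero or one. The second has absolute value at most $n\kappa^{2r}$. Summing over the labels, and integrating (T1) with $r=kn$ as the moment parameter, gives

$$\mathbb E\operatorname{tr}\mathcal Z^{2r}\le n\kappa^{2r}\,\mathbb E\operatorname{tr}\Xi_\pm^{2r}\le n^2(C\kappa\sqrt k)^{2r}.$$

By Markov's inequality, $\|\mathcal Z\|>4C\kappa\sqrt k$ with probability at most $n^216^{-kn}$. There are at most $4^{kn}$ pairs of labelings, so a union bound finishes the proof. ∎

From now on, let $M$ be admissible for $(s,t)$ with $\|M\|_F=1$, and write $P_a=P^s_a$, $Q_a=P^t_a$ and $\mathcal P=\mathcal P_{st}$. Direct expansion and (C.1) give

$$\sum_e\|[\Delta_e,M]\|_F^2=2(n-1)-2\sum_{u\ne v}(M_{uu}M_{vv}+M_{uv}M_{vu})\ge2(n-2)-2(\operatorname{tr}M)^2\ge pn-4 .$$

Each $\xi_e$ has variance at least $p/2$, so $\langle M,(\mathbb E\mathcal D)M\rangle\ge p^2/4$. By Lemma C.1, with high probability all such $M$ satisfy

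$$\|[\Xi,M]\|_F\ge p/3 .\tag{C.2}$$

### C.3. Removing the large eigenvalues of the mean

In case (a), let $H$ be the projection onto the span of the community indicators. In case (b), let $H$ be the spectral projection of $X_0$ onto $\{|\lambda|>\tau\}$, so that $H\preceq X_0^2/\tau^2$. Since $(X_0^2)_{uu}\le1$, in both cases

$$H_{uu}\le\rho:=\frac1{\log n\,(\log\log n)^2},\qquad\operatorname{rank}H\le\rho n .$$

Put $E=I-H$ and $B=X_0E=EX_0$. Then $B=0$ in case (a), and $\|B\|\le\tau$ in case (b).

By (T1) and a union bound over vertex sets, with high probability $\|\Xi\|\le C$ and $\|H\Xi P^s_a\|\le C\sqrt{k\theta+\rho}$ for all $s,a$.

Next, $HP_a^sH$ is the sum of $He_ue_u^TH$ over the vertices $u$ with label $a$. The anchor vertices contribute at most $k\rho$ in norm. To the others we apply (T4) with $\mu=\theta/2$, $R=\rho$ and $r=3\theta+(\log\log n)^{-1/2}$. As $r/R\gg k\log n$, with high probability $\|HP^s_a\|^2\le3\theta+o(1)$ for all $s,a$.

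The blocks $P_aMQ_a$ occupy disjoint columns. Hence, for any matrix $F$,

$$\|FM\|_F\le\max_a\|FP_a\| .\tag{C.3}$$

It follows that $\|H[\Xi,M]\|_F\le C\sqrt{k\theta}+o(1)$. By transposition, the same bound holds for $[\Xi,M]H$. Together with (C.2), this gives

$$\|E[\Xi,M]E\|_F\ge p/4 .\tag{C.4}$$

### C.4. The cross term

We claim that with high probability, uniformly in $M$,

$$\langle E[X_0,M]E,\;E[\Xi,M]E\rangle=\langle BME-EMB,\;\Xi M-M\Xi\rangle=o(1).\tag{C.5}$$

This is trivial in case (a), so consider case (b). Up to sign, and after transposing $M$ and exchanging $s$ and $t$ where necessary, each of the four terms equals

$$\tau\,\langle M,\mathcal P(B_1\Xi\otimes B_2)\mathcal PM\rangle,\qquad\{B_1,B_2\}=\{B/\tau,E\}.$$

Both $B_i$ are deterministic symmetric contractions. Fix $s,t$ and condition on the pairs $e$ that meet these anchors. This determines $\mathcal P$, and we may assume both labelings are fine.

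The remaining pairs contribute $\sum_e\xi_eL_e$, where $L_e=n^{-1/2}\mathcal P(B_1\Delta_e\otimes B_2)\mathcal P$. Splitting $\Delta_e$ into its two matrix units and summing over all ordered pairs gives

$$\sum_eL_eL_e^T\preceq\frac2n\,\mathcal P\Big(B_1^2\otimes B_2\Big(\sum_a\operatorname{tr}(P_a)Q_a\Big)B_2\Big)\mathcal P\preceq2\theta,$$

$$\sum_eL_e^TL_e\preceq\frac2n\,\mathcal P\Big(I\otimes B_2\Big(\sum_a\operatorname{tr}(B_1P_aB_1)Q_a\Big)B_2\Big)\mathcal P\preceq2\theta .$$

Since $\|L_e\|\le n^{-1/2}$, (T4) bounds this contribution by $\sqrt\theta\log n$, except with probability $e^{-c\log^2n}$.

The part of $\Xi$ coming from pairs that meet the anchors is a sum of at most $2k$ matrices $e_zx^T+xe_z^T$. Here $x$ is a column of $\Xi$ with a fixed set of entries set to zero. We have $\|x\|_\infty\le n^{-1/2}$. By Hoeffding's inequality, applied without the conditioning, $\|B_1x\|_\infty\le n^{-1/2}\log n$ except with probability $e^{-c\log^2n}$.

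By (C.3), every vector $y$ satisfies $\|(y^T\otimes I)\mathcal P\|\le\sqrt{\theta n}\,\|y\|_\infty$. We use this with $y=x$ for the term $e_zx^T$, and its adjoint with $y=B_1x$ for the term $xe_z^T$. The total contribution is at most $Ck\sqrt\theta\log n$.

A union bound over the at most $n^{2k}$ pairs $(s,t)$ now bounds (C.5) by $C\tau k\sqrt\theta\log n=o(1)$.

### C.5. Conclusion

By (C.4) and (C.5), $\|E[X_0+\Xi,M]E\|_F^2\ge p^2/16-o(1)$. Hence $\|E[X,M]E\|_F\ge p/5$. Also $\|XE\|\le\tau+C$. Inequality (2.3) now shows that $G$ is $c_0\tau^{-2}$-rigid. ∎

## Appendix D. The Proof of Theorem 5.1

We use the following consequence of [4, Corollary 3.12] and symmetrization. If a symmetric matrix $B$ has independent centered entries on and above the diagonal, bounded by one and of variance at most $\delta$, then

$$\mathbb E\|B\|^2\le C(\delta n+\log n).\tag{D.1}$$

Some degree of $G(n,1/2)$ is below $n/4$ only with probability $e^{-cn}$, and $\operatorname{dist}_{\rm diff}\le\sqrt n$ always. We may therefore apply the second part of Lemma 1.1 inside expectations, with exponentially small error.

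Expand

$$\Phi=\sum_S\widehat\Phi(S)\prod_{e\in S}(2A_e-1),$$

where $S$ runs over sets of vertex pairs. The quantity to be bounded is $2\sum_{S\ne\emptyset}|\widehat\Phi(S)|^2$. Let $K=\lfloor\log n/(12\log\log n)\rfloor$.

**High degrees.** Obtain $\widetilde G$ from $G$ by resampling each pair with probability $1/K$. By Lemma 1.1 and (D.1),

$$2\sum_S\big(1-(1-1/K)^{|S|}\big)|\widehat\Phi(S)|^2=\mathbb E|\Phi(G)-\Phi(\widetilde G)|^2\le CL^2/K .$$

Hence $\sum_{|S|>K}|\widehat\Phi(S)|^2\le CL^2/K$.

**Scalar projections.** Let $f=\langle\Phi,y\rangle$ with $|y|=1$. On graphs of minimum degree at least $n/4$, the function $f$ is $CLn^{-1/2}$-Lipschitz in the operator norm of $A$. McShane's theorem extends this restriction to a function $\bar f$ on all symmetric matrices, with the same constant. On every graph, $|f-\bar f|\le CL\sqrt n$.

Write $A_e=\mathbf 1\{\omega_e\le1/2\}$ with independent uniform variables $\omega_e\in[0,1]$. Let $A^\delta_e=h(\omega_e)$, where $h$ equals $1$ below $1/2-\delta$, equals $0$ above $1/2+\delta$, and is linear in between. Take $\delta=n^{-1/3}$.

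The entries of $A-A^\delta$ are centered with variance at most $2\delta$, so (D.1) gives $\mathbb E|\bar f(A)-\bar f(A^\delta)|^2\le CL^2\delta$. The map $\omega\mapsto\bar f(A^\delta)$ is $CL/(\delta\sqrt n)$-Lipschitz in the Euclidean norm. By the Poincaré inequality on the unit cube, its variance is at most $CL^2/(\delta^2n)$. Therefore

$$\operatorname{Var}\langle\Phi,y\rangle\le CL^2n^{-1/3}.\tag{D.2}$$

**Low degrees.** The hypothesis makes $\Phi$ invariant, so $\widehat\Phi(S)$ depends only on the isomorphism type of $S$. There are at most $(2K)^{2K}\le n^{1/6}$ types with at most $K$ edges. The corresponding coefficients thus span a space of dimension at most $n^{1/6}$. Summing (D.2) over an orthonormal basis of this space gives

$$\sum_{1\le|S|\le K}|\widehat\Phi(S)|^2\le CL^2n^{-1/6}.$$

Adding the bound for high degrees completes the proof. ∎
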